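# Patience, naturalness, and unfaithfulness: lower bounds for the Gaussian conditional independence question

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelly, Genin and Lin (2016) justify two scientific habits by appeal to straight convergence to the truth. Ockham's razor is needed to avoid cycles of opinion, and patience is needed to minimize reversals. Their theory is developed for *natural* questions, and it sets no bound on how long patience must last. We examine both points for the question behind constraint-based causal discovery: which conditional independences hold among $n$ Gaussian variables, given interval measurements of their correlations? Under the faithfulness assumption, that question is natural. When every positive definite correlation matrix is admitted, we show (1) that its smallest natural refinement has $2^{2^{\Theta(n^2)}}$ answers; (2) that the hypotheses every natural refinement must settle, once enough isolated variables are added, are exactly the sign-invariant ones definable by integer polynomial inequalities; and (3) that a reversal-optimal solution needs exponentially many digits of precision before it concludes that all the variables are independent. For natural refinements, the optimal number of digits is $2^{2^{\Theta(n^2)}}$.

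## 1 Introduction

A method can converge to the truth and still wander badly on the way. Kelly, Genin and Lin (2016), henceforth KGL, ask that it wander as little as possible. They prove that a solution which never returns to a rejected opinion obeys Ockham's razor. They also prove, for natural questions, that a solution minimizes its reversals of opinion exactly when it is patient, in the sense that it lets the data decide among the simplest answers.

One would like to improve these results in two ways. The first is to extend them to unnatural questions by asking a slightly finer question. There is a precedent, since Baltag et al. (2015) show that every solvable problem has a refinement with a cycle-free solution. The second is to show that patience does not take very long.

Both improvements fail in causal discovery, one of KGL's motivating subjects, if the faithfulness assumption is dropped. Natural refinements of the question about conditional independence must then ask for the numerical values of correlations. With finitely many variables, they ask for exponentially many digits. With no bound on the number of variables, they ask for all the digits, and no solvable natural refinement remains. Even without refinement, minimizing reversals requires exponentially many digits of data in the simplest world there is.

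The closest earlier result is due to Boege (2021), who encodes systems of polynomial equations in Gaussian conditional independence constraints.¹ Our encoding has two further properties. It constrains the correlations of variables given in advance, and it can be satisfied with every auxiliary variable as close to isolated as one likes. Topological closure can therefore remove the auxiliary variables and leave the constraint behind. Closure is the operation that a natural question must respect.

## 2 Simplicity and straight convergence

We recall what is needed from KGL. A *problem* consists of a set $W$ of worlds, a countable basis of nonempty *information states* for a topology on $W$, and a *question* $\mathcal Q$, which is a countable partition of $W$ into *answers*. The answer true in $w$ is $\mathcal Q(w)$. A *refinement* of $\mathcal Q$ is a question each of whose answers lies within an answer to $\mathcal Q$.

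A *method* $\lambda$ assigns a nonempty disjunction of answers to each information state. It is a *solution* if each world $w$ lies in a state $E$ such that $\lambda(E')=\mathcal Q(w)$ for all states $E'$ with $w\in E'\subseteq E$.

The *frontier* of $H$ is $\operatorname{frnt}H=\overline H\setminus H$. An answer is *simpler* than $H$ if it is contained in that frontier. A partition is *homogeneous* if the closure of each union of cells is a union of cells.² A question is *natural* if it is homogeneous and each answer is locally closed, that is, has a closed frontier.

Suppose that a method outputs $H_0,\dots,H_m$ on states $E_0\supseteq\dots\supseteq E_m$, with $m\ge1$. The outputs form a *reversal sequence* if consecutive terms are disjoint, and a *cycle* if, in addition, $H_m\subseteq H_0$. A reversal sequence is *forcible* if every solution produces a sequence $H'_0,\dots,H'_m$ with $H'_i\subseteq H_i$ for all $i$. A solution is *reversal-optimal* if all its reversal sequences are forcible. In natural problems, these are the patient solutions (KGL, proposition 14).

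## 3 The independence question

For $n\ge2$, let $W_n$ be the set of positive definite $n\times n$ correlation matrices $r=(r_{ij})$. An information state confines the correlations to open intervals with rational endpoints. The identity matrix $I$ is the *null world*.

The statement $i\perp j\mid K$ says that variables $i$ and $j$ are independent given the set $K$ of other variables. For Gaussian variables, it holds iff the minor of $r$ with rows $\{i\}\cup K$ and columns $\{j\}\cup K$ vanishes. If the variables in $K$ are pairwise uncorrelated, that condition reads:
$$r_{ij}=\sum_{k\in K}r_{ik}r_{jk}.\tag{1}$$
The *independence question* $\mathcal Q_n$ asks which of these statements hold. Its answers are locally closed, and one of them is $\{I\}$.

A world is *faithful* if its independences are exactly those entailed by some directed acyclic graph (Spirtes et al. 2000). The following observation is a restatement of standard facts.³

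**Proposition 1.** *Restricted to faithful worlds, $\mathcal Q_n$ is natural, and $\{I\}$ is simpler than every other answer.*

Now admit all worlds. Call a variable *isolated* if it is uncorrelated with all the others. For $N\ge n$, identify $W_n$ with the closed subset of $W_N$ in which variables $n+1,\dots,N$ are isolated.

Trouble appears with five variables, $1,2,3,4,z$. Let $B$ say that $z$ is correlated with at least one of $3,4$, and that:
$$z\perp1\mid3,\qquad z\perp1\mid4,\qquad z\perp2\mid3,\qquad z\perp2\mid4.$$
By (1), $B$ entails $r_{z3}r_{13}=r_{z4}r_{14}$ and $r_{z3}r_{23}=r_{z4}r_{24}$. Those equations have a nonzero solution $(r_{z3},r_{z4})$ exactly when:
$$r_{13}r_{24}=r_{14}r_{23}.\tag{2}$$
The correlations of $z$ can be scaled toward zero without leaving $B$. Hence $\overline B\cap W_4$ is the set defined by (2), which is a *tetrad constraint* of the kind used by Glymour et al. (1987).

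The world in $W_4$ whose six correlations equal $1/2$ satisfies (2) and has no independences among $1,2,3,4$. Some nearby worlds in $W_4$ have the same answer and violate (2). So $\mathcal Q_5$ is not natural, and every natural refinement of it must ask about tetrads.

## 4 What a natural question must ask

Say that a proposition is *mandatory in $W_N$* if it is a disjunction of answers in every natural refinement of $\mathcal Q_N$. There are finitely many mandatory propositions, and the minimal nonempty ones form the coarsest natural refinement, which we call $\mathcal N_N$ (lemma 1).

A set is *definable* if it is a finite Boolean combination of polynomial inequalities with integer coefficients. Two worlds are *sign-equivalent* if one results from the other by replacing some variables with their negatives. A proposition is *sign-invariant* if it does not distinguish sign-equivalent worlds.

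**Proposition 2.** *Let $H\subseteq W_n$. Then $H$ is mandatory in $W_N$ for some $N\ge n$ iff $H$ is definable and sign-invariant. In that case, $H$ is mandatory in $W_N$ for all sufficiently large $N$.*

Thus "$|r_{12}|\le0.37$ and all other variables are isolated" eventually becomes mandatory. That is so even though the original question mentions no numerical value but zero.

Suppose next that finitely many variables are correlated, but no bound on their number is given. The set of worlds is $W_\infty=\bigcup_nW_n$, and an information state constrains finitely many correlations. Let $\mathcal Q_\infty$ ask which statements $i\perp j\mid K$, with $K$ finite, are true.

**Proposition 3.** *The question $\mathcal Q_\infty$ has locally closed answers and a cycle-free solution. The coarsest homogeneous partition that refines it is the partition into sign-equivalence classes. Hence $\mathcal Q_\infty$ has no natural refinement.*

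Homogeneity therefore turns the question about independence into the question of the exact distribution, up to the origin, unit and direction of each variable. Allowing uncountable questions would not help, since a method has only countably many outputs. In particular, the refinement in the theorem of Baltag et al. cannot be required to be natural.

## 5 How many answers it takes

The collapse described by proposition 3 is rapid.

**Proposition 4.** *There is an absolute constant $c$ with the following property. Let $n\ge2$, $m\ge3$, $N\ge n+m+c$ and $k=\lfloor m(m-1)/4\rfloor$. In every natural refinement of $\mathcal Q_N$, each answer that meets $W_n$ confines each $r_{ij}^2$, for $i<j\le n$, to an interval of length $2^{-2^k}$. The least number of answers in a natural refinement of $\mathcal Q_N$ satisfies:*
$$2^{2^{N^2/4-O(N)}}\ \le\ |\mathcal N_N|\ \le\ 2^{2^{O(N^2)}}.$$

The upper bound is the classical one for stratifying arbitrary semialgebraic sets. The independence question attains it, up to the constant in the top exponent, although the refined answers need not be connected, smooth or definable.⁴

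All the answers counted by the lower bound lie within one answer to the original question, namely that variables $1$ and $2$ are correlated and the rest are isolated. Every world in that answer is faithful. It is the possibility of unfaithful worlds nearby that divides it.

## 6 How long patience takes

For $t=0,1,2,\dots$, let $O_t$ be the information that every correlation has absolute value less than $2^{-t}$. So $O_0$ is vacuous, and $O_t$ reports $t$ binary digits in the null world. The *delay* of a solution $\lambda$ is the least $t$ such that $\lambda(O_t)=\{I\}$. Since $\{I\}$ is an answer to every refinement of $\mathcal Q_n$, delay measures the cost of the same conclusion in all of them.

**Proposition 5.** *Restricted to faithful worlds, $\mathcal Q_n$ has a cycle-free, reversal-optimal solution with delay $0$. Without that restriction, it has a cycle-free solution with delay $0$.*

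Avoiding cycles, then, costs no delay. Minimizing reversals without faithfulness does.

**Proposition 6.** *Every reversal-optimal solution to $\mathcal Q_n$, or to any refinement of it, has delay at least $2^{\Omega(n)}$. The question $\mathcal Q_n$ has a cycle-free, reversal-optimal solution with delay at most $2^{n^{O(1)}}$.*

The reason is that some patterns of independence occur extremely close to the null world, but not arbitrarily close. A method that accepts $\{I\}$ before those patterns are refuted risks a reversal that it could have avoided. Making the question natural adds a further exponential.

**Proposition 7.** *Every reversal-optimal solution to a natural refinement of $\mathcal Q_n$ has delay at least $2^{2^{n^2/4-O(n)}}$. The question $\mathcal N_n$ has a cycle-free, reversal-optimal solution with delay at most $2^{2^{O(n^2)}}$.*

## 7 Conclusion

KGL's theory applies to the Gaussian independence question for each finite number of variables, once the question is refined. Without faithfulness, the refinement cannot be made small and the wait cannot be made short. Faithfulness is usually invoked to connect independence with causal structure. The results above show that it also keeps naturalness and patience affordable.

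We have not determined the exponent in proposition 6, or the constants in the top exponents of propositions 4 and 7. Like KGL, we have treated information as non-stochastic, so the bounds concern precision of measurement. We have not considered assumptions intermediate between faithfulness and none.

## Notes

1. Boege uses von Staudt's geometric arithmetic, which also underlies the universality theorem of Mnëv (1988). The idea of simulating arithmetic by independence constraints in lemma 2 is Boege's. For other complications of Gaussian conditional independence, see Sullivant (2009) and Drton and Xiao (2010).

2. As in KGL, the condition concerns arbitrary unions, and proposition 3 uses it in that form. For finite partitions, it is the usual frontier condition on stratifications.

3. Mind changes in the learning of causal graphs are studied by Schulte et al. (2010) and Kelly and Mayo-Wilson (2010). For reasons to examine discovery without faithfulness, see Uhler et al. (2013) and Lin and Zhang (2020).

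4. The proof doubles the length of a composition of maps at each step. That device is familiar from the lower bounds of Fischer and Rabin (1974) and Davenport and Heintz (1988). Here closure takes the place of quantification.

5. The method adapts Kelly's (2004) idea of identifying the Ockham answer by means of the sequences that nature can force. We use it only to obtain upper bounds on delay.

## Proofs and Lemmas

We use three standard results. The *bit size* of an integer polynomial is the greatest binary length of its coefficients.

**Fact A** (Bochnak et al. 1998, §§2.2, 2.8, 5.2). Closures of definable sets, and their images under integer polynomial maps, are definable. A nonempty definable set has the same dimension as its closure, and greater dimension than its frontier.

**Fact B** (Basu et al. 2006, theorem 14.16). Consider a formula with one block of $k$ existential quantifiers and $l\ge1$ free variables, whose integer polynomials have degree at most $d\ge2$ and bit size at most $\tau$. It is equivalent to a quantifier-free formula whose integer polynomials have bit size at most $\tau d^{O(kl)}$.

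**Fact C** (Bochnak et al. 1998, §9.1; Basu et al. 2006, §§5.5, 11.1). Take $s$ integer polynomials in $k$ variables, of degree at most $d\ge2$ and bit size at most $\tau$. There is a partition of $\mathbb R^k$ into at most $M=(sd)^{2^{O(k)}}$ locally closed cells, on each of which the polynomials have constant signs, such that the closure of each cell is a union of cells. The cells are defined by integer polynomials of degree at most $M$ and bit size at most $\tau M$.

The bounds in fact C come from the usual construction of a stratifying family. It has $k$ rounds, each consisting of an integer linear change of coordinates, differentiation, and the formation of subresultants. Each round raises $sd$ to a bounded power.

Let $\mathcal C_N$ be the least family of subsets of $W_N$ that contains the independence statements and is closed under Boolean operations and closure in $W_N$.

**Lemma 1.** *The family $\mathcal C_N$ is finite, and its members are definable and sign-invariant. Its atoms form a natural refinement $\mathcal N_N$ of $\mathcal Q_N$ with at most $2^{2^{O(N^2)}}$ answers. Every homogeneous partition that refines $\mathcal Q_N$ refines $\mathcal N_N$. Hence $\mathcal C_N$ is the family of mandatory propositions. Moreover, $\mathcal C_n\subseteq\mathcal C_N$ for $n\le N$.*

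**Proof (lemma 1).** For any homogeneous partition that refines $\mathcal Q_N$, the unions of cells include the generators of $\mathcal C_N$ and are closed under its operations. So they include $\mathcal C_N$.

Apply fact C to the principal minors and the minors that express independence. There are $2^{O(N)}$ of these, of degree at most $N$, in $\binom N2$ variables. The cells within $W_N$ form a homogeneous refinement of $\mathcal Q_N$ with $2^{2^{O(N^2)}}$ cells. So $\mathcal C_N$ is finite and has at most that many atoms.

Members of $\mathcal C_N$ are definable by fact A. They are sign-invariant because sign changes are homeomorphisms that preserve independence. The partition into atoms is homogeneous by construction. If $A$ is an atom, then $\overline{\operatorname{frnt}A}$ belongs to $\mathcal C_N$ and has smaller dimension than $A$. It therefore does not contain $A$, so it is disjoint from $A$. Thus $\operatorname{frnt}A$ is closed.

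Finally, $W_n$ is a closed member of $\mathcal C_N$, and each generator of $\mathcal C_n$ is the intersection of $W_n$ with a generator of $\mathcal C_N$. So $\mathcal C_n\subseteq\mathcal C_N$. $\square$

**Proof (proposition 1).** Let $A_G$ be the set of worlds faithful to graph $G$. Let $M_G$ be the closed set of worlds that satisfy at least the independences entailed by $G$. Each world in $M_G$ arises from linear structural equations along $G$, and the parameter values that yield further independences have measure zero (Spirtes et al. 2000, theorem 3.2). So $\overline{A_G}=M_G$. The faithful part of $M_G$ is a union of answers, and it contains $I$. Since there are finitely many answers, all locally closed, the result follows. $\square$

Let $g_{ij}$ be indeterminates, one for each ordered pair of distinct $i,j\le n$. An integer polynomial $f$ in the $g_{ij}$ is *balanced* if it is unchanged by the substitution $g_{ij}\mapsto g_{ij}t_i/t_j$, for all nonzero $t_1,\dots,t_n$. Write $f(r)$ for its value at $g_{ij}=r_{ij}$. A *program of length $L$* for $f$ is a list of $L$ polynomials that ends in $f$, in which each entry is $1$, an indeterminate, or the sum, difference or product of two earlier entries.

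**Lemma 2.** *There is an absolute constant $c_0$ such that, if balanced $f$ has a program of length $L$ and $N\ge n+c_0L$, then some disjunction $B$ of answers to $\mathcal Q_N$ satisfies:*

*(i) $f(r)\ge0$ for all $r\in B$;*

*(ii) if $r\in W_n$ and $f(r)\ge0$, then $r\in\overline B$.*

*Hence $\{r\in W_n:f(r)\ge0\}=\overline B\cap W_n$ is mandatory in $W_N$.*

**Proof (lemma 2).** *Equations.* The inequality $f\ge0$ is equivalent to the solvability of a system of $O(L)$ equations in $O(L)$ real unknowns $x_u$. One unknown, $x_o$, is fixed at $1$, and the equations have the forms:
$$\text{(a) }x_u=x_{u'};\qquad\text{(b) }x_u=x_{u'}+x_{u''};\qquad\text{(c) }x_u=x_{u'}x_{u''};\qquad\text{(d) }x_u=g_{ij}.$$
To obtain it, introduce an unknown for each entry of the program, rewrite differences as sums, and require the last entry to be a square. By making copies with (a), arrange that the indices $u,u',u''$ in any one equation are distinct, and that $o$ occurs only in equations of form (a).

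*Variables.* Introduce a new Gaussian variable $u$ for each unknown $x_u$. These variables, together with $1,\dots,n$, are the *columns*. The *rows* are two new variables $e,v$, together with a new *helper* $h$ for each equation of form (c) or (d). Let $B$ require that:

- the new columns are pairwise uncorrelated;
- $r_{eu}\ne0$ for every column $u$;
- $r_{yo}\ne0$ for every row $y$.

For row $y$ and column $u$, put $[y,u]=r_{yu}/r_{eu}$. Then $[e,u]=1$. Interpret the unknowns by $x_u=[v,u]/[v,o]$, so that $x_o=1$.

*Probes.* We impose two kinds of condition on rows and columns. Each instance uses its own new variable $z$, called a *probe*.

For distinct rows $y,y'$ and distinct columns $u,u'$, condition $P(y,y';u,u')$ requires that $(r_{zu},r_{zu'})\ne(0,0)$ and that:
$$z\perp y\mid u,\qquad z\perp y\mid u',\qquad z\perp y'\mid u,\qquad z\perp y'\mid u'.$$
As in section 3, the resulting equations (1) can be solved for the correlations of $z$ iff $r_{yu}r_{y'u'}=r_{yu'}r_{y'u}$, that is, iff:
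$$[y,u]\,[y',u']=[y,u']\,[y',u].\tag{3}$$
When $y'=e$, this says that $[y,u]=[y,u']$.

For distinct new columns $u,u',u''$, condition $S(u,u',u'')$ requires that $r_{ze}\ne0$ and that:
$$z\perp e\mid u,\quad z\perp e\mid u',\quad z\perp e\mid u'',\quad z\perp v\mid u,\quad z\perp v\mid\{u',u''\}.$$
The first three statements say that $r_{zq}=r_{ze}/r_{eq}$, for $q=u,u',u''$. The last two then say that $r_{zv}=r_{ze}[v,u]$ and $r_{zv}=r_{ze}([v,u']+[v,u''])$. So these equations can be solved for the correlations of $z$ iff:
$$[v,u]=[v,u']+[v,u''].\tag{4}$$

In both cases, the equations are linear and homogeneous in the correlations of $z$, and they involve no other probe. So a solution can be scaled as close to zero as desired.

*The proposition $B$.* For each equation of the system, add the following requirements.

(a) Require $P(v,e;u,u')$. Then $x_u=x_{u'}$.

(b) Require $S(u,u',u'')$. Then $x_u=x_{u'}+x_{u''}$.

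(c) Require $P(h,e;o,u'')$, $P(h,e;u,u')$, $P(h,v;o,u')$ and $P(h,v;u'',u)$. The first three give $[h,u'']=[h,o]$ and $[h,u]=[h,u']=x_{u'}[h,o]$. The fourth gives $[h,u'']x_u=[h,u]x_{u''}$. Since $[h,o]\ne0$, we have $x_u=x_{u'}x_{u''}$.

(d) Require $P(h,e;o,i)$, $P(h,e;u,j)$, $P(h,v;o,u)$ and $h\perp j\mid i$. The first three give $[h,i]=[h,o]$ and $[h,j]=[h,u]=x_u[h,o]$. The last gives $r_{hj}=r_{hi}r_{ij}$. Hence $x_u=r_{ij}r_{ei}/r_{ej}$.

That completes the definition of $B$. It is a Boolean combination of independence statements, and it uses $O(L)$ new variables, independently of $n$.

*Proof of (i).* In each world of $B$, the system is solved with $g_{ij}=r_{ij}r_{ei}/r_{ej}$. So $f(g)\ge0$. Since $f$ is balanced, $f(g)=f(r)$.

*Proof of (ii).* Let $r\in W_n$ with $f(r)\ge0$, and let $(x_u)$ solve the system with $g_{ij}=r_{ij}$. Keep the correlations among $1,\dots,n$. Given $\varepsilon>0$, set $r_{eu}=\varepsilon$ for every column, and $r_{vu}=\varepsilon x_u$ for every new column. For the helper of an equation of form (c), set:
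$$r_{ho}=r_{hu''}=\varepsilon,\qquad r_{hu}=r_{hu'}=\varepsilon x_{u'}.$$
For the helper of an equation of form (d), set:
$$r_{ho}=r_{hi}=\varepsilon,\qquad r_{hu}=r_{hj}=\varepsilon r_{ij}.$$
All required instances of (3) and (4) now hold, as do the statements $h\perp j\mid i$. Solve the equations of each probe with correlations of absolute value at most $\varepsilon$. Set every remaining correlation to zero.

As $\varepsilon\to0$, these matrices converge to $r$, regarded as a world in $W_N$. So they are eventually positive definite, and then they belong to $B$. $\square$

**Proof (proposition 2).** $\Rightarrow$: By lemma 1.

$\Leftarrow$: Let $\Psi(r)$ list the products $r_{i_1i_2}r_{i_2i_3}\cdots r_{i_ki_1}$, over all sequences of $k\ge2$ distinct indices up to $n$. These products are sign-invariant. Each is the value of a balanced monomial.

Suppose that $\Psi(r)=\Psi(r')$. The case $k=2$ gives $|r_{ij}|=|r'_{ij}|$. Choose a spanning forest of the graph of nonzero correlations, and change the signs of variables in $r'$ so that it agrees with $r$ on the forest. Every other edge closes a cycle with edges of the forest, so the two matrices agree there too. Hence $r,r'$ are sign-equivalent.

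For sign-invariant $H$, it follows that $H=\{r\in W_n:\Psi(r)\in\Psi(H)\}$. If $H$ is definable, so is $\Psi(H)$, by fact A. Thus $H$ is a Boolean combination, within $W_n$, of finitely many sets $\{r\in W_n:f(r)\ge0\}$ with $f$ balanced. By lemma 2, $H$ is mandatory for all sufficiently large $N$. $\square$

**Proof (proposition 3).** In $W_n$, the statement $i\perp j\mid K$ is true if $i$ or $j$ exceeds $n$, and is otherwise equivalent to $i\perp j\mid K\cap\{1,\dots,n\}$. Moreover, $W_n$ is a closed union of answers to $\mathcal Q_\infty$, and it inherits its usual topology. So the answers to $\mathcal Q_\infty$ are just the answers to the various $\mathcal Q_n$. They are countable in number and locally closed.

Enumerate them first by the least $n\ge2$ for which they lie in $W_n$, and then by decreasing number of independences among the first $n$ variables. The frontier of each answer is contained in the union of earlier answers. So every finite initial segment has a closed union. Let $\lambda(E)$ be the first answer that meets $E$. Each world has a neighborhood that excludes all answers before its own, so $\lambda$ is a solution. Its output never moves backward in the enumeration as information increases, so it is cycle-free.

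Let $\mathcal R$ be a homogeneous partition that refines $\mathcal Q_\infty$. Its restriction to the closed set $W_N$ is homogeneous, and so refines $\mathcal N_N$, by lemma 1. Suppose that $r,r'\in W_n$ are not sign-equivalent. Then some coordinate of $\Psi$ differs at $r$ and $r'$, and a rational threshold on that coordinate separates them. By proposition 2, they lie in different cells of $\mathcal R$.

Conversely, the partition into sign-equivalence classes refines $\mathcal Q_\infty$. It is homogeneous, because sign changes are homeomorphisms. It has continuum many cells, so no countable partition refines it. $\square$

Call $x\mapsto x/2$, $x\mapsto(1+x)/2$ and $x\mapsto x^2$ the *basic maps*. Each is a continuous, increasing map of $[0,1]$ into itself.

**Lemma 3.** *There is an absolute constant $c$ such that, for $n,m,N,k$ as in proposition 4, for $i<j\le n$, and for every composition $\gamma$ of $2^k$ basic maps, the set $\{r\in W_n:r_{ij}^2\le\gamma(1/2)\}$ is mandatory in $W_N$.*

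**Proof (lemma 3).** There are at least $2k$ correlations among variables $n+1,\dots,n+m$. Arrange $2k$ of them in disjoint pairs $(\alpha_p,\beta_p)$, for $p=1,\dots,k$. Define:
$$x_{-1}=\tfrac12,\qquad x_0=r_{ij}^2,\qquad x_p=\frac{\alpha_p^2}{\alpha_p^2+\beta_p^2}\quad(1\le p\le k).$$
These functions are continuous and take values in $[0,1]$ wherever they are defined.

For $0\le p\le k$, let $U_p\subseteq W_{n+m}$ say that each of the first $p$ pairs differs from $(0,0)$, and that every other correlation involving a variable above $n$ vanishes. Then $U_p$ is a disjunction of answers to $\mathcal Q_N$, and $U_0=W_n$. For $-1\le q,q'\le p$, put:
$$T_p(q,q',\gamma)=\{r\in U_p:x_q\le\gamma(x_{q'})\}.$$
We show, by downward induction on $p$, that this set is mandatory whenever $\gamma$ is a composition of $2^{k-p}$ basic maps.

For $p=k$, the map $\gamma$ is basic. After positive denominators are cleared, the inequality has the form $f\ge0$, where $f$ is an integer polynomial in at most four squared correlations, with bounded degree and coefficients. Write each square $r_{uu'}^2$ as $g_{uu'}g_{u'u}$. Then $f$ is balanced and has a program of bounded length. Lemma 2, applied with $n+m$ in place of $n$, gives the base case and determines $c$.

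Suppose that the claim holds for $p\ge1$. Let $q,q'<p$, and let $\gamma=\gamma'\circ\gamma''$, where each factor is a composition of $2^{k-p}$ basic maps. The set
$$T=T_p(q,p,\gamma')\cap T_p(p,q',\gamma'')$$
is mandatory. It suffices to show that $T_{p-1}(q,q',\gamma)=\overline T\cap U_{p-1}$.

On $T$, we have $x_q\le\gamma'(x_p)\le\gamma(x_{q'})$. Since $x_q$ and $x_{q'}$ are defined and continuous near each point of $U_{p-1}$, the inequality $x_q\le\gamma(x_{q'})$ holds on $\overline T\cap U_{p-1}$.

Conversely, let $r\in T_{p-1}(q,q',\gamma)$, and put $y=\gamma''(x_{q'})$. Replace the $p$th pair, which is $(0,0)$ in $r$, by $(\varepsilon\sqrt y,\varepsilon\sqrt{1-y})$. For small $\varepsilon>0$, the result is positive definite and has $x_p=y$, so it lies in $T$. Hence $r\in\overline T$.

The set in the lemma is $T_0(0,-1,\gamma)$. $\square$

**Proof (proposition 4).** Put $\ell=2^k$. As $\gamma$ ranges over the compositions of $\ell$ maps of the first two basic kinds, $\gamma(1/2)$ ranges over the numbers $(b+\frac12)2^{-\ell}$, for integers $0\le b<2^\ell$. These numbers cut $[0,1)$ into $2^\ell+1$ intervals of length at most $2^{-\ell}$. An answer that meets $W_n$ is contained in $W_n$. By lemma 3, it confines $r_{ij}^2$ to one of the intervals.

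Now take $n=2$ and $m=N-c-2$, so that $k=N^2/4-O(N)$. On $W_2\setminus\{I\}$, the function $r_{12}^2$ takes values in every interval. So that answer to $\mathcal Q_N$ is divided into more than $2^{2^k}$ answers. The upper bound is in lemma 1. $\square$

**Lemma 4.** *Let $\lambda$ be a reversal-optimal solution to a refinement $\mathcal R$ of $\mathcal Q_n$. Let $H$ be a disjunction of answers to $\mathcal R$ with $I\notin\overline H$. If state $E$ meets $H$, then $\lambda(E)\ne\{I\}$.*

**Proof (lemma 4).** Suppose that $\lambda(E)=\{I\}$. Choose $w\in E\cap H$, and let $A=\mathcal R(w)\subseteq H$. Since $\lambda$ is a solution, it outputs $A$ on some state within $E$. So it produces the reversal sequence $(\{I\},A)$.

Define $\lambda'(E')=W_n$ if $\lambda(E')$ is disjoint from $E'$, or if $\lambda(E')=\{I\}$ and $E'$ meets $H$. Otherwise, let $\lambda'(E')=\lambda(E')$. Since $I\notin\overline H$, the method $\lambda'$ is still a solution. It outputs $\{I\}$ only on states disjoint from $A$, and each of its outputs meets the current state. So $(\{I\},A)$ is not forcible. Contradiction. $\square$

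For the upper bounds, a *chain* is a sequence $a=(A_0,\dots,A_m)$ of answers, with $m\ge0$, in which consecutive terms differ. Following KGL's lemma 3, define:
$$F(A_0)=A_0,\qquad F(A_0,\dots,A_m)=A_0\cap\overline{F(A_1,\dots,A_m)}.$$
Let $d(a)$ be the distance from $I$ to $F(a)$ in the maximum norm, with $d(a)=\infty$ if $F(a)$ is empty. In a natural question, each $F(a)$ is empty or an answer. Put $D=\binom n2$.

**Lemma 5.** *Let $\mathcal R$ be a finite question on $W\subseteq W_n$ whose answers are definable and locally closed, and include $\{I\}$. Then $F(A_0,\dots,A_m)$ is empty for $m>D$. There is a cycle-free, reversal-optimal solution that outputs $\{I\}$ on $O_t$ whenever $2^{-t}\le d(a)$ for all chains $a$ with $d(a)>0$.*⁵

**Proof (lemma 5).** The set $F(A_0,\dots,A_m)$ lies in the frontier of $F(A_1,\dots,A_m)$. So the first claim follows from fact A, and only finitely many sets $F(a)$ are nonempty.

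Say that answer $A$ is *safe* in $E$ if $A\cap E$ meets $\overline{F(a)}$ for every chain $a$ such that $E$ meets $F(a)$. A safe answer must be the first term of every longest such chain, since otherwise it could be prefixed to that chain. So at most one answer is safe. Let $\lambda(E)$ be the safe answer if there is one, and $W$ otherwise.

Given $w$, choose a state $E\ni w$ that misses each $\overline{F(a)}$ not containing $w$. Then $\mathcal R(w)$ is safe in every state $E'$ with $w\in E'\subseteq E$. So $\lambda$ is a solution.

A reversal sequence produced by $\lambda$ cannot contain $W$. So it is a chain $a=(A_0,\dots,A_m)$, produced on states $E_0\supseteq\dots\supseteq E_m$. By safety and downward induction on $i$, state $E_i$ meets $F(A_i,\dots,A_m)$. Thus $F(a)\ne\varnothing$.

It follows that $a$ is forcible. Given any solution, choose a world in $F(a)$ and a state containing it on which that solution outputs $A_0$. The state meets $F(A_1,\dots,A_m)$, so the same step can be repeated within it, until all of $a$ has been produced.

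It also follows that $a$ is not a cycle. If $A_m=A_0$, then $F(A_1,\dots,A_m)$ lies in the closed set $\operatorname{frnt}A_0$, which would make $F(a)$ empty.

Finally, under the condition on $t$, every $F(a)$ that meets $O_t$ has $d(a)=0$. Hence $\{I\}$ is safe in $O_t$. $\square$

**Proof (proposition 5).** In the faithful problem, proposition 1 shows that each nonempty $F(a)$ is an answer with $I$ in its closure. So lemma 5 applies with $t=0$. For the unrestricted problem, use the enumeration method from the proof of proposition 3 on $W_n$. Its first answer is $\{I\}$. $\square$

**Proof (proposition 6).** *Lower bound.* The balanced polynomial $f=2^{2^b}g_{12}g_{21}-1$ has a program of length $b+O(1)$, by repeated squaring. For large $n$, lemma 2 therefore applies to it within $n$ variables, for some $b=\Omega(n)$. It yields a disjunction $B$ of answers to $\mathcal Q_n$ on which $r_{12}^2\ge2^{-2^b}$. So $I\notin\overline B$.

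The world in $W_2$ with $r_{12}=2^{-2^{b-1}}$ belongs to $\overline B$. It lies in the open set $O_t$ for all $t<2^{b-1}$, so each of those states meets $B$. By lemma 4, the delay is at least $2^{b-1}$.

*Upper bound.* By lemma 5, it suffices to bound $d(a)$ from below for each chain $a=(A_0,\dots,A_m)$ with $m\le D$ and $0<d(a)<\infty$.

For answer $A$ and $\delta>0$, let $A^\delta$ be the set of unit-diagonal symmetric matrices that satisfy the following conditions:

- all principal minors are at least $\delta$;
- the independence minors that vanish on $A$ are zero;
- the squares of the other independence minors are at least $\delta$.

The sets $A^\delta$ are compact, and they increase to $A$ as $\delta\to0$.

For $m\ge1$, a compact set $Z$ meets $F(A_0,\dots,A_m)$ iff there is $\delta_0>0$ such that, for all $\varepsilon_1>0$, the closed $\varepsilon_1$-neighborhood of $Z\cap A_0^{\delta_0}$ meets $F(A_1,\dots,A_m)$. That neighborhood, taken in $\mathbb R^D$, is again compact. By induction, the closed ball of radius $\eta$ about $I$ meets $F(a)$ iff:
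$$\exists\delta_0\,\forall\varepsilon_1\,\exists\delta_1\cdots\forall\varepsilon_m\,\exists\delta_m\ \Phi.\tag{5}$$
Here the quantifiers range over positive reals, and $\Phi$ says that there exist matrices $r^i\in A_i^{\delta_i}$ with $\|r^0-I\|\le\eta$ and $\|r^i-r^{i-1}\|\le\varepsilon_i$ for $1\le i\le m$.

Formula $\Phi$ is preserved when a $\delta_i$ decreases or an $\varepsilon_i$ increases. So each displayed quantifier in (5) may be replaced by "for all sufficiently small positive values".

Furthermore, $\Phi$ has one block of at most $D(D+1)$ existential quantifiers and at most $2D+2$ free variables. Its polynomials have degree $O(n)$ and bit size $n^{O(1)}$. By fact B, it is equivalent to a quantifier-free formula of bit size $\tau=2^{n^{O(1)}}$.

Expand each polynomial of that formula in the $\delta_i$ and $\varepsilon_i$, with coefficients in $\mathbb Z[\eta]$. For sufficiently small positive values of a variable, a polynomial has the sign of its lowest-order nonzero coefficient in that variable, and is zero if there is none. Apply this to the variables in turn, from the innermost outward. The truth value of (5) is then determined by the signs of the coefficients in $\mathbb Z[\eta]$.

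That truth value changes at $\eta=d(a)$. So $d(a)$ is a positive root of a nonzero integer polynomial of bit size at most $\tau$. By Cauchy's bound, $d(a)\ge2^{-\tau-1}$. Hence the delay is at most $\tau+1$. $\square$

**Proof (proposition 7).** *Lower bound.* Apply lemma 3 to $W_2\subseteq W_n$, with $m=n-c-2$, so that $k=n^2/4-O(n)$. Let $\gamma$ be the composition of $\ell=2^k$ squarings. Then $\gamma(1/2)=2^{-2^\ell}$, so the set
$$H=\{r\in W_2:|r_{12}|>2^{-2^{\ell-1}}\}$$
is mandatory in $W_n$. Its closure omits $I$, and it meets $O_t$ for all $t<2^{\ell-1}$. By lemma 4, every reversal-optimal solution to a natural refinement has delay at least $2^{2^k-1}$.

*Upper bound.* In $\mathcal N_n$, each nonempty $F(a)$ is an answer. So it is a union of the cells supplied by fact C in the proof of lemma 1, and $d(a)$ is the distance from $I$ to one such cell. The cell is defined by integer polynomials of degree and bit size $2^{2^{O(n^2)}}$.

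Apply fact B to the formula "some point of the cell is within $\eta$ of $I$". If $d(a)>0$, it follows that $d(a)$ is a root of a nonzero integer polynomial of bit size $\tau=2^{2^{O(n^2)}}$. So $d(a)\ge2^{-\tau-1}$, and lemma 5 provides a cycle-free, reversal-optimal solution with delay at most $\tau+1$. $\square$
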